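\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Minimax Estimation of Small-Scale Causal Effects under Arbitrarily Strong Contagion in Auto-Models with Random Intercepts}
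\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies causal estimation from one network of $n$ units when contagion between outcomes is unrestricted in range, sign and strength. Treatments are ignorable and form a Markov field with overlap on a network of bounded degree. Outcomes are bounded and follow a Gibbs law in which one treatment changes the log density by a bounded amount and each unit has a smoothly distributed random intercept. No weak dependence is assumed. The target is the effect of a pilot that intervenes on about $m$ random neighborhoods, conditional on the realized treatments, covariates and intercepts. With a known network propensity score, one augmented inverse propensity weighted estimator has mean squared error of order at most $(1+m)^{-1}+m/\sqrt n$ for every $m$. In a Bernoulli experiment this order, capped at one, is minimax. There the effect can be estimated uniformly consistently exactly when $1\ll m\ll\sqrt n$, which excludes both the intervention on one neighborhood and the intervention on the whole network. For a pilot that redraws about $m$ treatments from the existing mechanism, the corresponding order is $(1+m)^{-1}+\sqrt{m/n}$. The upper bounds extend to fitted nuisance functions, with additional terms for their error and complexity.
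\end{abstract}

\section{Introduction}

A study of one connected population faces two difficulties with a common source. Outcomes spread between units, so the observations are dependent. For the same reason, a treatment given to one unit can move the outcomes of distant units. The auto-models of \citet{besag}, brought into causal inference by \citet{autog}, describe both phenomena with a single Gibbs law. \citet{lzt} add a Markov model for the treatments and propose augmented inverse propensity weighted (AIPW) estimators for two interventions, one on a neighborhood and one on the whole network. Their parameters place no limit on the range of interference. Their limit theorem, however, assumes weak dependence in the sense of \citet{kms}. This leaves out the tipping points and coexisting equilibria that strong contagion produces, and it is hard to check from a single realization.

In this paper, we ask what can be estimated once weak dependence is dropped. We keep ignorability, and we take the treatments to be a Markov field with overlap on a network of bounded degree. The outcomes are bounded and their interaction is arbitrary. We impose two conditions on their law: changing one treatment changes the log density by a bounded amount, and each unit has a random intercept whose distribution is smooth on a fixed scale. The auto-logistic model with bounded treatment coefficients and standard Gaussian random intercepts satisfies both, whatever its contagion coefficients.

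The answer depends on the scale of the intervention. Consider a \emph{pilot} that selects about $m$ units at random, sets the treatments in their neighborhoods, and leaves all other treatments as they are. Our parameter is the mean outcome of the selected units, conditional on the realized treatments, covariates and intercepts. It includes all feedback through the network. As $m$ grows from $0$ to $n$, the intervention moves from the local one of \citet{lzt} to their global one.

First, we show that under these assumptions an AIPW estimator with the correct network propensity score has mean squared error at most a constant times
\[
\frac1{1+m}+\frac m{\sqrt n}.
\]
The constant does not depend on the contagion, and the estimator does not depend on $m$. With a misspecified propensity score, the additional error has the usual doubly robust product form.

Next, we show that this order, capped at one, is minimax already in a Bernoulli experiment. In that experiment uniformly consistent estimation is therefore possible if and only if $m\to\infty$ and $m=o(\sqrt n)$. In particular, the effect of intervening on a single neighborhood cannot be estimated, although the effect of a larger intervention can.

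Finally, we prove the same two results for a pilot that redraws about $m$ treatments from the existing mechanism. The expectation of the resulting parameter is exactly the local parameter of \citet{lzt}. The order is now $(1+m)^{-1}+\sqrt{m/n}$, so the estimable range widens to $1\ll m\ll n$.

The two ends of the range have different causes. A large pilot can carry the population across a tipping point that the data do not reveal. The random intercepts make this unlikely for a small pilot, as far as any one weighted average of the outcomes is concerned. They do not prevent one treatment from rearranging a positive fraction of the individual outcomes, and such rearrangements make the single-neighborhood effect erratic. A pilot of growing size averages them out.

\textbf{Related Literature.} The consistency results we know for weighting estimators limit how strongly outcomes respond to other units' treatments. \citet{sah} require that a vanishing fraction of pairs of units be affected by a common treatment, \citet{leung} requires decay with distance, and \citet{ogburn} require local dependence. Dense interference has been handled when outcomes are smooth functions of the treated fraction of neighbors \citep{liwager,parkwager}, including under Curie--Weiss treatments \citep{cattaneo}. For Gibbs outcomes, \citet{bs} obtain consistent estimators in parametric mean-field models at high temperature. \citet{choi} leaves the interference structure free, and bounds attributable effects under a monotonicity assumption. \citet{khs} develop minimax theory under neighborhood interference. Our outcome model requires no sparsity, decay, anonymity, monotonicity or high-temperature condition. In exchange, our parameter is conditional and our worst-case rates are slower than $n^{-1/2}$.

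Several ideas come from statistical physics. That random fields can remove phase coexistence goes back to \citet{imryma} and \citet{aw}. Deriving concentration from convexity of the free energy, after averaging over a small perturbation, follows \citet{gg}. Stability under random linear perturbations is also familiar in online learning \citep{kv}. One of our lower bounds uses the random energy model of \citet{ruelle} as a prior, and is a statistical counterpart of the lack of self-averaging in spin glasses \citep{ybm}. For the treatments we use conditional centering, which is known to work under phase transitions \citep{besag,cj}.

Section~\ref{sec:setup} defines the parameters, and Section~\ref{sec:models} states the models. Section~\ref{sec:main} gives the estimator and the upper and lower bounds. Section~\ref{sec:conclusion} concludes. The proofs are in the supplementary material.

\section{Setup}\label{sec:setup}

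Unit $i\in[n]$ has a treatment $A_i\in\{0,1\}$, an outcome $Y_i\in[0,1]$, observed covariates $L_i$, and a pretreatment intercept $U_i\in\mathbb R$ that need not be observed. Bold letters collect these over units, and $\bY(\bz)$ is the vector of potential outcomes under $\bz\in\{0,1\}^n$.

\begin{assumption}[Consistency]\label{ass:cons}
$\bY=\bY(\bA)$ almost surely.
\end{assumption}

\begin{assumption}[Ignorability]\label{ass:ign}
$\bA\indep(\bY(\bz),\bU)\mid\bL$ for every $\bz$.
\end{assumption}

The units are the vertices of a known network with distance $d$ and maximum degree at most $\Delta$. Fix an integer $K\ge0$, and let $\cN_i=\{j:d(i,j)\le K\}$ and $\partial_i=\{j:d(i,j)=K+1\}$. A ball of radius $2K+1$ contains at most $D=1+\Delta+\dots+\Delta^{2K+1}$ units.

Fix a target allocation $\ba\in\{0,1\}^n$. For $S\subseteq[n]$, let $\bz^S$ equal $\ba$ on $\bigcup_{i\in S}\cN_i$ and $\bz$ elsewhere. We abbreviate $\bz^{\{i\}}=(\ba_{\cN_i},\bz_{-\cN_i})$ to $\bz^i$, and write
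\[
F_i(\bz)=\E[Y_i(\bz)\mid\bL,\bU].
\]

\begin{definition}[Pilots]
A pilot of size $m\in[0,n]$ turns $\bA$ into a new allocation $\bA'$, using independent randomization, in one of two ways.
\begin{enumerate}
\item[(i)] The \emph{targeted pilot} puts each unit in a set $S$ independently with probability $m/n$, and sets $\bA'=\bA^S$. For this pilot let $\ell_m=m$.
\item[(ii)] The \emph{neutral pilot} performs a Poisson$(m)$ number of updates. Each update picks a unit uniformly and redraws its treatment from its conditional law given $\bL$ and the other current treatments. For this pilot let $\ell_m=\sqrt m$.
\end{enumerate}
\end{definition}

For either pilot, the parameters of interest are
\begin{equation}\label{eq:target}
\beta_i=\E\big[F_i(\ba_{\cN_i},\bA'_{-\cN_i})\mid\bA,\bL,\bU\big],\qquad
\mu_m(\ba)=\frac1n\sum_{i=1}^n\beta_i,\qquad
\tau_m=\mu_m(\mathbf 1)-\mu_m(\mathbf 0).
\end{equation}
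For the targeted pilot with $m>0$,
\[
\mu_m(\ba)=\frac1m\,\E\Big[\sum_{i\in S}Y_i(\bA^S)\,\Big|\,\bA,\bL,\bU\Big],
\]
which is the outcome per participant if the pilot is run in the population at hand. At $m=n$ it equals the global parameter $n^{-1}\sum_iF_i(\ba)$.

At $m=0$ both pilots give $n^{-1}\sum_iF_i(\ba_{\cN_i},\bA_{-\cN_i})$, which concerns one neighborhood at a time. When $K=0$, $\tau_0$ is the assignment-conditional direct effect of \citet{sah}, applied to the mean outcomes $F_i$. The neutral pilot preserves the law of the treatments. For that pilot and every $m$, therefore, $\E\mu_m(\ba)=n^{-1}\sum_i\E[Y_i(\ba_{\cN_i},\bA_{-\cN_i})]$, the local parameter of \citet{lzt}.

\section{The Treatment and Outcome Models}\label{sec:models}

\begin{assumption}[Markov Treatments with Overlap]\label{ass:treat}
There is $c_0\in(0,1/2]$ such that, for every $j$, $\PP(A_j=1\mid\bA_{-j},\bL)$ lies in $[c_0,1-c_0]$ and depends on $\bA_{-j}$ only through the treatments of the neighbors of $j$.
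\end{assumption}

The treatments may have long-range dependence, and they may depend on all of $\bL$. Every allocation has positive probability, so the Hammersley--Clifford theorem \citep{besag} gives the global Markov property. Two consequences will be used. First, the network propensity score
\[
\pi_i=\PP(\bA_{\cN_i}=\ba_{\cN_i}\mid\bA_{-\cN_i},\bL)
\]
is a function of $(\bA_{\partial_i},\bL)$, and $\pi_i\ge c_0^D$. Second:
\begin{enumerate}
\item[(M)] If the units of a set $I$ are at pairwise distance greater than $2K+1$, then the blocks $\bA_{\cN_i}$, $i\in I$, are independent given $\bL$ and the treatments outside these blocks. The latter include $\bA_{\partial_i}$ for every $i\in I$.
\end{enumerate}

\begin{assumption}[Outcome Auto-Model with Random Intercepts]\label{ass:out}
Given $\bL$ and $\bU=u$, the law of $\bY(\bz)$ is proportional to
\[
\exp\{H(y,\bz)+\langle u,y\rangle\}\,\nu(dy),
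\]
where $\nu$ is a finite nonzero measure on $[0,1]^n$ and $H$ is bounded and measurable. Both may depend on $\bL$. There are constants $B<\infty$ and $\sigma>0$ such that:
\begin{enumerate}
\item[(i)] $|H(y,\bz)-H(y,\bz')|\le B\|\bz-\bz'\|_1$ for all $y,\bz,\bz'$;
\item[(ii)] given $\bL$, the vector $\bU$ has a positive $C^2$ density $p$ with $-\nabla^2\log p\preceq\sigma^{-2}I$.
\end{enumerate}
\end{assumption}

The measure $\nu$ carries the contagion and is unrestricted. Part (ii) holds for every Gaussian vector with covariance at least $\sigma^2I$. The leading example is the auto-logistic model
\[
\PP(Y_i=1\mid\bY_{-i},\bA,\bL,\bU)=\expit\Big\{g_i(\bL)+U_i+\theta_1A_i+\theta_2\sum_{j:\,d(i,j)=1}A_j+\sum_{j\ne i}J_{ij}Y_j\Big\}.
\]
It satisfies part (i) with $B=|\theta_1|+\Delta|\theta_2|$ for all functions $g_i$ and all symmetric matrices $J$. The matrix $J$ may be dense, unknown and unrelated to the observed network. If the treatments are independent given $\bL$ and $K=0$, no network has to be observed.

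\begin{remark}
Part (ii) cannot simply be omitted. Take $\bU=\mathbf 0$, $H=0$, and $\nu$ supported on $\{\mathbf 0,\mathbf 1\}$. Then $\mu_m(\ba)=\PP(\bY=\mathbf 1)$ for every $m$, and the data contain a single Bernoulli draw with this mean.
\end{remark}

\section{Main Results}\label{sec:main}

We first bound the risk of an AIPW estimator, and then show that the bound is sharp.

\subsection{The AIPW Estimator}

Fix $c_1\in(0,c_0^D]$. A \emph{working propensity score} is a collection of functions $\widetilde\pi_i\in[c_1,1]$ of $(\bA_{\partial_i},\bL)$. A \emph{working regression} is a collection of functions $b_i\in[0,1]$ of $(\bA_{\partial_i},\bL)$, and also of $\bU$ if it is observed. The estimator is
\begin{equation}\label{eq:aipw}
\widehat\mu(\ba)=\frac1n\sum_{i=1}^n\left[\frac{1\{\bA_{\cN_i}=\ba_{\cN_i}\}}{\widetilde\pi_i}(Y_i-b_i)+b_i\right].
\end{equation}

\begin{remark}
The weights in \eqref{eq:aipw} are those of \citet{lzt}. The regression in their main text also conditions on $\bY_{-i}$, while a variant in their appendix does not. We omit $\bY_{-i}$ because it is affected by treatment, and their Theorem~2.1 can then fail. For example, take two linked units, $K=1$, $\ba=(1,1)$ and independent fair treatments. Let $Y_i(\bz)=z_i+\varepsilon_i$, with standard bivariate normal errors of correlation $\varrho\ne0$. The correct regression for unit 1 is $1+\varrho(Y_2-1)$, and the weighted residual has mean zero. Their moment therefore equals $1-\varrho/2$, whereas $\E Y_1(\ba)=1$.
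\end{remark}

\subsection{Estimation without Weak Dependence}

Define
\[
R_m=\frac1n\sum_{i=1}^n\Big(\frac{\pi_i}{\widetilde\pi_i}-1\Big)(\beta_i-b_i),
\qquad
r_{n,m}=\frac1{1+m}+\frac mn+\frac{1+B\ell_m}{\sigma\sqrt n}.
\]

\begin{theorem}[Risk Bound]\label{thm:upper}
Suppose Assumptions~\ref{ass:cons}, \ref{ass:ign}, \ref{ass:treat} and \ref{ass:out} hold. For either pilot, every $m\in[0,n]$, every $\ba$ and all working models,
\[
\E\{\widehat\mu(\ba)-\mu_m(\ba)-R_m\}^2\le C\,r_{n,m},
\]
where $C$ depends only on $(\Delta,K,c_0,c_1)$. In particular, if $\widetilde\pi_i=\pi_i$ for all $i$, the mean squared error of $\widehat\mu(\ba)$ is at most $Cr_{n,m}$.
\end{theorem}

The remainder $R_m$ also vanishes if $b_i=\beta_i$ for all $i$. Under strong contagion a local regression will rarely be correct, so the guarantee rests mainly on the propensity score.

For fixed $B$ and $\sigma$, the parameters $\mu_m(\ba)$ with $m\to\infty$ and $\ell_m=o(\sqrt n)$ are all close to the same estimator, and hence to one another. They are also close to the local parameter of \citet{lzt} whenever \eqref{eq:aipw}, with the correct propensity score, is consistent for it. The theorem says what that estimator measures when it is not.

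Under long-range dependence a fitted regression may have no deterministic limit. The next result requires neither such a limit nor sample splitting.

\begin{corollary}[Fitted Nuisance Functions]\label{cor:fit}
Under the assumptions of Theorem~\ref{thm:upper}, let $\widehat\pi_i\in[c_1,1]$ and $\widehat b_i\in[0,1]$ be computed from the data in any way, and use them in \eqref{eq:aipw}. Let $\mathcal B$ be a fixed finite set of working regressions, and put
\[
\eta=\frac1n\sum_i|\widehat\pi_i-\pi_i|+\min_{b\in\mathcal B}\frac1n\sum_i|\widehat b_i-b_i|.
\]
Then $\E\{\widehat\mu(\ba)-\mu_m(\ba)\}^2\le C\{r_{n,m}+\E\eta^2+n^{-1}\log(2|\mathcal B|)\}$.
\end{corollary}

If the regression is uniformly Lipschitz in a parameter from a fixed compact subset of Euclidean space, a $1/n$-net gives $\log|\mathcal B|=O(\log n)$.

\begin{remark}[Optimizing Populations]
Suppose instead that $\bY(\bz)$ maximizes $H(y,\bz)+\langle\bU,y\rangle$ over an arbitrary finite set $\mathcal Y\subset[0,1]^n$, with parts (i) and (ii) of Assumption~\ref{ass:out} in force. This describes a potential-maximizing equilibrium of a game, or a surplus-maximizing allocation under arbitrary constraints. Theorem~\ref{thm:upper} still holds. To see this, apply it to $(H/t,\bU/t)$ with counting measure on $\mathcal Y$. The last term of $r_{n,m}$ becomes $(t+B\ell_m)/(\sigma\sqrt n)$. The maximizer is almost surely unique, so bounded convergence gives the claim as $t\downarrow0$.
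\end{remark}

\subsection{Minimax Rates}

\begin{theorem}[Minimax Risk]\label{thm:lower}
Fix $\Delta$, $K$, $B\ge1$ and $\sigma\in(0,1]$. Take any network of maximum degree at most $\Delta$, with no covariates and independent Bernoulli$(1/2)$ treatments. Let the supremum range over laws satisfying Assumptions~\ref{ass:cons}, \ref{ass:ign} and \ref{ass:out}, and the infimum over estimators based on $(\bA,\bY,\bU)$. There are $c,C>0$, depending only on $(\Delta,K,B,\sigma)$, for which the following hold.
\begin{enumerate}
\item[(i)] For either pilot and every $m\in[0,n]$,
\[
c\min\Big\{1,\frac1{1+m}+\frac{\ell_m}{\sqrt n}\Big\}
\le\inf_{\widehat\tau}\sup\E(\widehat\tau-\tau_m)^2
\le C\min\Big\{1,\frac1{1+m}+\frac{\ell_m}{\sqrt n}\Big\}.
\]
The upper bound is attained, without observing $\bU$, by $\widehat\mu(\mathbf 1)-\widehat\mu(\mathbf 0)$ with $\widetilde\pi_i=\pi_i$.
\item[(ii)] The minimax mean squared error is at least $c$ for each of the unconditional effects
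\[
\frac1n\sum_i\E[Y_i(\mathbf 1_{\cN_i},\bA_{-\cN_i})-Y_i(\mathbf 0_{\cN_i},\bA_{-\cN_i})]
\quad\text{and}\quad
\frac1n\sum_i\E[Y_i(\mathbf 1)-Y_i(\mathbf 0)].
\]
\end{enumerate}
\end{theorem}

Table~\ref{tab:rates} lists the consequences of part (i).

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Pilot & Minimax risk tends to zero iff & Smallest order of the risk\\
\midrule
Targeted & $m\to\infty$ and $m=o(\sqrt n)$ & $n^{-1/4}$, at $m\asymp n^{1/4}$\\
Neutral & $m\to\infty$ and $m=o(n)$ & $n^{-1/3}$, at $m\asymp n^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Minimax mean squared error for $\tau_m$ in the setting of Theorem~\ref{thm:lower}.}
\label{tab:rates}
\end{table}

The prior behind the term $(1+m)^{-1}$ makes the triples $(A_i,U_i,Y_i)$ exactly independent and identically distributed. The failure at bounded $m$ can thus occur when the data show no sign of dependence.

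\begin{remark}[Markov Outcomes]
On a network without isolated units, Theorem~\ref{thm:lower} remains true if the outcomes must also satisfy the Markov property of \citet{lzt}, by which $Y_i$ is independent of more distant units given $(A_i,L_i)$ and the data of its neighbors. The proof uses measures $\nu$ on $\{0,1\}^n$ and $H(y,\bz)=\langle\bz,y\rangle$. Replace each support point $x$ by the point with coordinates $y_i=(1-\delta)x_i+\delta\sum_j2^{-j}x_j$, where $0<\delta<1/2$. Any one coordinate now determines $x$, so the Markov property holds. As $\delta\downarrow0$ with $n$ fixed, the joint law of $(\nu,\bA,\bU,x)$ converges in total variation and the parameters converge boundedly. The Bayes risks therefore converge. This argument uses nonbinary outcomes and hard constraints between neighbors.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Markov treatments, a bounded effect of each treatment on the log density, and smooth random intercepts, weighting by the network propensity score estimates a causal quantity however strong the contagion is. That quantity is the effect of a pilot of intermediate size in the observed population. In a Bernoulli experiment the range of sizes and the rates are sharp.

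Three questions remain open. We do not know whether the lower bounds hold for binary outcomes with bounded pairwise contagion on a sparse network. Designs other than Bernoulli might widen the range for the targeted pilot. Finally, our results are risk bounds, and they do not provide a limiting distribution.

\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Mathematical Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

We condition on $\bL$ throughout. The constant $C$ may change between displays. The quantity to be bounded is at most $C$, so we may assume $m\ge1$. Put $\epsilon=m/n$ and
\[
w_i=\frac{1\{\bA_{\cN_i}=\ba_{\cN_i}\}}{\widetilde\pi_i},\qquad
\rho_i=\frac{\pi_i}{\widetilde\pi_i}=\E[w_i\mid\bA_{-\cN_i}].
\]
Both lie in $[0,1/c_1]$ and depend only on treatments within distance $K+1$ of $i$. As functions of the allocation, they therefore satisfy
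\begin{equation}\label{eq:wlip}
\|w(\bz)-w(\bz')\|_1+\|\rho(\bz)-\rho(\bz')\|_1\le C\|\bz-\bz'\|_1.
\end{equation}
For either pilot, $\E[\|\bA'-\bA\|_1\mid\bA]\le Dm$, and $\bU$ is independent of $(\bA,\bA')$.

Let $\overline F=\E[F(\bA')\mid\bA,\bU]$. Direct substitution gives
\[
n\{\widehat\mu(\ba)-\mu_m(\ba)-R_m\}=\cD_1+\cD_2+\cD_3-\cD_4,
\]
where
\begin{align*}
\cD_1&=\langle w,\bY-F(\bA)\rangle, & \cD_2&=\langle w,F(\bA)-\overline F\rangle,\\
\cD_3&=\sum_i(w_i\overline F_i-\rho_i\beta_i), & \cD_4&=\sum_i(w_i-\rho_i)b_i.
\end{align*}

Define $\Psi(u,\bz)=\log\int\exp\{H(y,\bz)+\langle u,y\rangle\}\,\nu(dy)$. It is smooth and convex in $u$. Its gradient at $\bU$ is $F(\bz)$, and its Hessian is the conditional covariance matrix of $\bY(\bz)$. Moreover,
\begin{equation}\label{eq:psilip}
|\Psi(u,\bz)-\Psi(u',\bz')|\le\|u-u'\|_1+B\|\bz-\bz'\|_1.
\end{equation}
Set $s=c_1\sigma/\sqrt n$ and $M=n/c_1$, so that $s\|w\|_2\le\sigma$. For $|t|\le s$ let
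\[
f(t)=\Psi(\bU+tw(\bA),\bA),\qquad g(t)=\Psi(\bU+tw(\bA),\bA').
\]
These functions are convex, with derivatives in $[0,M]$.

\subsubsection*{Step 1: The term $\cD_1$}
By Assumptions~\ref{ass:cons} and \ref{ass:ign}, $\E[\cD_1^2\mid\bA,\bU]=f''(0)$. Lemma~\ref{lem:shift}, applied given $\bA$, yields
\begin{equation}\label{eq:D1}
\E\cD_1^2\le\frac1s\,\E\int_{-s}^sf''(t)\,dt\le\frac Ms\le\frac{Cn^2}{\sigma\sqrt n}.
\end{equation}

\subsubsection*{Step 2: The term $\cD_2$}
We have $\cD_2=\E[f'(0)-g'(0)\mid\bA,\bU]$. Apply Jensen's inequality, then Lemma~\ref{lem:shift} given $(\bA,\bA')$, and then Lemma~\ref{lem:convex}:
\begin{equation}\label{eq:D2a}
\E\cD_2^2\le\frac1s\,\E\int_{-s}^s(f'-g')^2\,dt\le\frac4s\int_0^M\E|f^*(x)-g^*(x)|\,dx,
\end{equation}
where $f^*(x)=\max_{|t|\le s}\{xt-f(t)\}$. For the targeted pilot, \eqref{eq:psilip} gives $|f^*-g^*|\le\sup|f-g|\le B\|\bA'-\bA\|_1$. Hence $\E|f^*(x)-g^*(x)|\le BDm$.

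For the neutral pilot we use reversibility. On $L^2$ of the law of $\bA$, let $\E_j$ be conditional expectation given $\bA_{-j}$, and put
\[
\mathcal L=\sum_j(I-\E_j),\qquad
\cE(\phi)=\E[\phi\,\mathcal L\phi]=\sum_j\E\,\Var(\phi\mid\bA_{-j}).
\]
The operator $\mathcal L$ is self-adjoint and nonnegative, and the pilot has transition operator $\mathcal T=e^{-\epsilon\mathcal L}$. For $x\ge0$ we have $1-e^{-\epsilon x}\le\epsilon x$ and $xe^{-2\epsilon x}\le1/\epsilon$. The spectral theorem therefore gives
\begin{equation}\label{eq:spectral}
\E\{\phi(\bA')-\phi(\bA)\}^2\le2\epsilon\,\cE(\phi),\qquad
\cE(\mathcal T\phi)\le\epsilon^{-1}\E\phi^2.
\end{equation}

Fix $\bU$ and $x$, and let $\phi(\bz)=\max_{|t|\le s}\{xt-\Psi(\bU+tw(\bz),\bz)\}$. By \eqref{eq:wlip} and \eqref{eq:psilip}, changing one treatment changes $\phi$ by at most $B+Cs$. Thus $\cE(\phi)\le n(B+Cs)^2/4$. Also $f^*(x)=\phi(\bA)$ and $|g^*(x)-\phi(\bA')|\le Cs\|\bA'-\bA\|_1$. By \eqref{eq:spectral},
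\[
\E|f^*(x)-g^*(x)|\le(B+Cs)\sqrt m+Csm.
\]
For both pilots, then, the integrand on the right of \eqref{eq:D2a} is at most $C(B\ell_m+sm)$, and
\begin{equation}\label{eq:D2}
\E\cD_2^2\le Cn^2\Big(\frac{B\ell_m}{\sigma\sqrt n}+\frac mn\Big).
\end{equation}

\subsubsection*{Step 3: The term $\cD_3$ for the targeted pilot}
In the remaining steps we also condition on $\bU$. Write $\beta_i(\bz)=\E_S F_i(\bz^{S\cup\{i\}})$, where $\E_S$ averages over $S$. This function does not depend on $\bz_{\cN_i}$. When $w_i\ne0$ we have $\bA^i=\bA$, so $\overline F_i=\beta_i$. Hence $\cD_3=\sum_i(w_i-\rho_i)\beta_i$.

Let $\delta_{ij}=\beta_i(\bA^j)-\beta_i(\bA)$. Then
\[
\delta_{ij}=\epsilon^{-1}\E_S\big[F_i(\bA^{S\cup\{i\}})\,(1\{j\in S\}-\epsilon)\big].
\]
The variables $1\{j\in S\}-\epsilon$ are orthogonal with variance at most $\epsilon$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_j\delta_{ij}^2\le1/\epsilon\qquad\text{for every $i$ and every value of $\bA$.}
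\end{equation}

Suppose $d(i,j)>2K+1$, and let $\mathcal F$ be generated by the treatments outside $\cN_i\cup\cN_j$. Given $\mathcal F$, the product $(w_i-\rho_i)\beta_j$ is a function of $\bA_{\cN_i}$ alone. Its conditional mean is
\[
\rho_i\{\beta_j(\bA^i)-\E[\beta_j\mid\mathcal F]\}=\rho_i\E[\delta_{ji}\mid\mathcal F].
\]
The same holds with $i$ and $j$ exchanged. By (M),
\[
\E[(w_i-\rho_i)\beta_i\,(w_j-\rho_j)\beta_j]
=\E\big[\rho_i\rho_j\,\E[\delta_{ji}\mid\mathcal F]\,\E[\delta_{ij}\mid\mathcal F]\big]
\le C\,\E[\delta_{ij}^2+\delta_{ji}^2].
\]
There are at most $Dn$ other ordered pairs, each contributing at most $C$. With \eqref{eq:bessel}, this gives
\begin{equation}\label{eq:D3a}
\E\cD_3^2\le Cn+Cn/\epsilon\le Cn^2/m.
\end{equation}

\subsubsection*{Step 4: The term $\cD_3$ for the neutral pilot}
Let $G(\bz)=\sum_i\{w_i(\bz)-\rho_i(\bz)\}F_i(\bz^i)$. Since $w_i(\bz)F_i(\bz)=w_i(\bz)F_i(\bz^i)$, inequality \eqref{eq:wlip} gives
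\[
\Big|\sum_i\big\{w_i(\bA)F_i(\bA')-\rho_i(\bA)F_i((\bA')^i)\big\}-G(\bA')\Big|\le C\|\bA'-\bA\|_1.
\]
Taking expectations given $\bA$ shows that $|\cD_3-\mathcal TG(\bA)|\le Cm$.

The $i$th summand of $G$ is bounded and has mean zero given $\bA_{-\cN_i}$. For every $\phi$, Cauchy--Schwarz therefore gives
\[
\E[G\phi]\le C\sqrt n\,\Big\{\sum_i\E\,\Var(\phi\mid\bA_{-\cN_i})\Big\}^{1/2}.
\]
Given $\bA_{-\cN_i}$, every configuration of the block has probability at least $c_0^D$, and any two configurations are joined by at most $D$ single changes. Consequently
\[
\E\,\Var(\phi\mid\bA_{-\cN_i})\le C\sum_{j\in\cN_i}\E\,\Var(\phi\mid\bA_{-j}),
\]
and so $\E[G\phi]\le C\{n\,\cE(\phi)\}^{1/2}$. Take $\phi=\mathcal T^2G$. Self-adjointness and \eqref{eq:spectral} give $\E(\mathcal TG)^2\le C\{n\epsilon^{-1}\E(\mathcal TG)^2\}^{1/2}$, that is, $\E(\mathcal TG)^2\le Cn/\epsilon$. Hence
\begin{equation}\label{eq:D3b}
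\E\cD_3^2\le Cn^2/m+Cm^2\le Cn^2(1/m+m/n).
\end{equation}

\subsubsection*{Step 5: The term $\cD_4$}
The summands of $\cD_4$ are bounded and centered. By (M), they are uncorrelated when $d(i,j)>2K+1$. Thus $\E\cD_4^2\le Cn\le Cn^2/m$. Combining this with \eqref{eq:D1}, \eqref{eq:D2}, \eqref{eq:D3a} and \eqref{eq:D3b} proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:fit}}

Replacing $(\widehat\pi,\widehat b)$ by $\pi$ and the nearest $b\in\mathcal B$ changes the estimator by at most $C\eta$. Let $w_i$ be the weights built from $\pi_i$, and let $Z_b=\sum_i(w_i-1)b_i$. The estimator with $(\pi,b)$ equals the estimator with $(\pi,0)$ minus $Z_b/n$. By Theorem~\ref{thm:upper}, it suffices to show that $\E\max_bZ_b^2\le Cn\log(2|\mathcal B|)$.

Greedy coloring splits the units into at most $D$ classes, within each of which distances exceed $2K+1$. By (M), the summands of $Z_b$ in one class are conditionally independent, centered and bounded. Hoeffding's lemma within classes and H\"older's inequality across classes give $\E e^{tZ_b}\le e^{Cnt^2}$ for all real $t$. A union bound, followed by integration of the tail, gives the claim. \qed

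\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound follows from Theorem~\ref{thm:upper}. Indeed, the estimator is bounded, $m/n\le\ell_m/\sqrt n$, and $1/\sqrt n\le2/(1+m)+\ell_m/\sqrt n$.

For the lower bounds, take $\bU\sim N(0,I)$, binary outcomes and $H(y,\bz)=\langle\bz,y\rangle$. Assumption~\ref{ass:out} then holds for every $\nu$. We draw $\nu$ from a prior, independently of $(\bA,\bU)$, and bound the Bayes risk from below. We may assume that $\widehat\tau\in[-1,1]$.

\subsubsection*{Step 1: The bound $c/(1+m)$}
Let $\alpha=\{4D(1+m)\}^{-1/2}\le1/2$, and let $\Lambda_\alpha(d\xi)=\alpha\xi^{-1-\alpha}d\xi$ on $(0,\infty)$. Draw a Poisson process on $(0,\infty)\times\{0,1\}^n$ whose intensity is $\Lambda_\alpha$ times counting measure. Each point consists of a weight and a location, and $\nu$ is the sum of the corresponding weighted atoms. It is almost surely finite and nonzero.

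Condition on $(\bA,\bU)$. Let $Q$ be the product law on $\{0,1\}^n$ with means $q_j=\expit\{\alpha(A_j+U_j)\}$. Multiply the weight of each atom at $x$ by
\[
e^{\langle\bA+\bU,x\rangle}\Big(\sum_{x'}e^{\alpha\langle\bA+\bU,x'\rangle}\Big)^{-1/\alpha}.
\]
By Lemma~\ref{lem:stable}(i), the resulting points $(\xi_k,x_k)$ form a Poisson process of intensity $\Lambda_\alpha\otimes Q$. Thus the law of the weights $\xi=(\xi_k)$ does not depend on $(\bA,\bU)$, and the locations are independent draws from $Q$, independent of $\xi$. The observed $\bY$ is $x_k$ with probability proportional to $\xi_k$. It follows that $\bY\sim Q$ given $(\bA,\bU,\xi)$. Hence \emph{$\xi$ is independent of the data $(\bA,\bU,\bY)$}.

For a constant $\lambda>0$ to be chosen, let $T$ count the weights above $e^{\lambda/\alpha}$. It is Poisson with mean $e^{-\lambda}$ and is independent of $\widehat\tau$. The Mecke formula \eqref{eq:mecke} gives $\E[T\tau_m]=e^{-\lambda}\E^+\tau_m$. Here $\E^+$ refers to the process with one extra atom, which has location $x_0\sim Q$ and weight $e^{(\lambda+X)/\alpha}$, with $X$ an independent standard exponential variable. By Cauchy--Schwarz,
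\begin{equation}\label{eq:cov}
\E(\widehat\tau-\tau_m)^2\ge\frac{\Cov(\tau_m,T)^2}{\Var\,T}=e^{-\lambda}(\E\tau_m-\E^+\tau_m)^2.
\end{equation}

To compare the two means, fix $(\bA,\bU)$, the randomization of the pilot, a unit $i$, and a target $\ba\in\{\mathbf 0,\mathbf 1\}$. Let $\bz=(\ba_{\cN_i},\bA'_{-\cN_i})$, and let $\check\bz$ be $\bz$ with coordinate $i$ reset to $A_i$. Under $\check\bz$ the atoms have weights proportional to $\xi_k\psi(x_k)$, where
\[
\psi(x)=e^{\langle\check\bz-\bA,x\rangle}\big(\E_Q\,e^{\alpha\langle\check\bz-\bA,x\rangle}\big)^{-1/\alpha}.
\]
Let $v_k$ be these weights normalized to sum to one. Put $V=1-\sum_kv_k^2$ and $p=F_i(\check\bz)=\sum_kv_kx_{k,i}$. The function $\psi$ does not involve coordinate $i$. So the $x_{k,i}$ are independent Bernoulli$(q_i)$ variables, independent of $v$. Under both $\E$ and $\E^+$,
\[
\E[p\mid v]=q_i,\qquad \E[p(1-p)\mid v]=q_i(1-q_i)V.
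\]

If $a_i=A_i$, then $F_i(\bz)=p$. If $a_i-A_i=\pm1$, then
\[
F_i(\bz)-p=\frac{(e^{\pm1}-1)\,p(1-p)}{1-p+pe^{\pm1}},
\qquad\text{so}\qquad
\tfrac12p(1-p)\le\pm\{F_i(\bz)-p\}\le2p(1-p).
\]
Exactly one of the two targets differs from $A_i$, and the terms $q_i$ cancel in the contrast. The mean contribution of unit $i$ to $n\tau_m$ therefore lies between $1/2$ and $2$ times the mean of $q_i(1-q_i)V$, with $V$ computed for that target.

Since $\E_Q\psi^\alpha=1$, the weights $\xi_k\psi(x_k)$ of the original atoms again have intensity $\Lambda_\alpha$. Without the extra atom, Lemma~\ref{lem:stable}(ii) thus gives $\E V=\alpha$. As $\alpha\le1/2$, the mean of $q_i(1-q_i)$ is bounded below by an absolute constant. Hence
\begin{equation}\label{eq:meanlow}
\E\tau_m\ge\kappa_0\alpha\qquad\text{for an absolute constant }\kappa_0>0.
\end{equation}

Now include the extra atom. Let $Z$ be the total reweighted mass of the original atoms, and $V_0$ their value of $V$. The extra atom has weight $e^{X/\alpha}\omega$, where $\omega=e^{\lambda/\alpha}\psi(x_0)$. The variables $X$, $\omega$ and $(Z,V_0)$ are independent. With $r(t)=Z/(Z+e^t\omega)$,
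\[
V=2r(1-r)+r^2V_0,\qquad r=r(X/\alpha).
\]
We have $r'(t)=-r(t)\{1-r(t)\}$, and the density of $X/\alpha$ is at most $\alpha$. The mean of $r(1-r)$ over $X$ is therefore at most $\alpha r(0)$. Also $r^2\le r(0)\le(Z/\omega)^{\alpha/2}$. Lemma~\ref{lem:stable}(ii) now gives
\[
\E^+V\le\big\{2\alpha\,\E Z^{\alpha/2}+\E[Z^{\alpha/2}V_0]\big\}\,\E\,\omega^{-\alpha/2}
\le8\alpha\,e^{-\lambda/2}\,\E_Q\psi^{-\alpha/2}.
\]

Under $Q$, $\langle\check\bz-\bA,x\rangle$ is a sum of $\|\check\bz-\bA\|_1$ independent terms, each with range one. Subtracting its mean leaves $\psi$ unchanged. Hoeffding's lemma, applied to both factors of $\psi^{-\alpha/2}$, gives
\[
\E_Q\psi^{-\alpha/2}\le\exp(\alpha^2\|\check\bz-\bA\|_1).
\]
Let $N$ be $|S|$ for the targeted pilot and the number of updates for the neutral pilot. Then $\|\check\bz-\bA\|_1\le D(1+N)$, and $\E e^{tN}\le e^{2mt}$ for $t\in[0,1]$. By the choice of $\alpha$, $\E e^{\alpha^2D(1+N)}\le e^{1/2}<2$. Using $q_i(1-q_i)\le1/4$, we conclude that
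\[
\E^+\tau_m\le8\alpha\,e^{-\lambda/2}.
\]
Choose $\lambda$ with $8e^{-\lambda/2}\le\kappa_0/2$. By \eqref{eq:cov} and \eqref{eq:meanlow}, the Bayes risk is at least $e^{-\lambda}\kappa_0^2\alpha^2/4\ge c/(1+m)$.

\subsubsection*{Step 2: The bound $c\min\{1,\ell_m/\sqrt n\}$}
Let $\nu$ be a unit mass at $\mathbf 0$ plus $e^h$ times counting measure on $\{0,1\}^n$. Put
\[
W(\bz)=h+\sum_j\log(1+e^{z_j+U_j}).
\]
Then $F_i(\bz)=\expit\{W(\bz)\}\expit(z_i+U_i)$, and $\PP(\bY=\mathbf 0\mid\bA,\bU,h)\ge1/2$ whenever $W(\bA)\le0$. Raising $z_j$ from $0$ to $1$ increases $W$ by an amount $d_j\in(0,1)$ that depends only on $U_j$.

Let $\bA'$ be the allocation produced by the pilot for the target $\mathbf 1$, and define
\[
\Theta=\sum_jd_j(A'_j-A_j),\qquad
e_i=\expit(1+U_i)-\expit(U_i),\qquad
\overline e=\frac1n\sum_ie_i.
\]
Use the same randomization for both targets. The allocation in \eqref{eq:target} for the target $\mathbf 1$ then dominates the one for $\mathbf 0$. It also dominates $\bA'$, and differs from $\bA'$ in at most $D$ places. Hence
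\begin{equation}\label{eq:sandwich}
\overline e\;\E'\expit\{W(\bA)+\Theta\}\le\tau_m\le\E'\expit\{W(\bA)+\Theta+D\},
\end{equation}
where $\E'$, and $\PP'$ below, average over the pilot only.

Step 1 covers $m<1$, so let $m\ge1$ and write $\ell=\ell_m$. For the targeted pilot, $\Theta\ge\sum_{j\in S}d_j(1-A_j)$. This is a sum of $n$ independent variables in $[0,1]$ whose total mean is of order $m$. For the neutral pilot, $\Theta$ is a sum of $n$ independent symmetric variables in $[-1,1]$. Its variance is of order $m$ and at most $m$, so $\E\Theta^4\le Cm^2$. In both cases $\E|\Theta|\le D\ell$, and the Paley--Zygmund inequality gives a constant $\kappa_1\in(0,1)$ with $\PP(\Theta\ge\kappa_1\ell)\ge2\kappa_1$. It follows that $\PP'(\Theta\ge\kappa_1\ell)\ge\kappa_1$ with probability at least $\kappa_1$.

Let $\overline w=\E\log(1+e^{A_1+U_1})$. If $\overline e<t$, then at least half of the $e_i$ are below $2t$. Thus
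\begin{equation}\label{eq:ebar}
\PP(\overline e<t)\le2\PP(e_1<2t),
\end{equation}
which tends to zero with $t$, uniformly in $n$. By this and the Markov and Chebyshev inequalities, there are constants $\kappa_2,C_2>0$ such that the event $\mathcal G$ defined by
\[
\PP'(\Theta\ge\kappa_1\ell)\ge\kappa_1,\quad
\E'|\Theta|\le C_2\ell,\quad
|W(\bA)-h-n\overline w|\le C_2\sqrt n,\quad
\overline e\ge\kappa_2
\]
has probability at least $\kappa_1/2$. This event depends on $(\bA,\bU)$ and not on $h$.

Set $\kappa=\kappa_1\kappa_2/4$, and choose $C_3$ with $2C_2/C_3+e^{D-C_3/2}\le\kappa$. Let $J_1=[-\kappa_1\ell,0]$ and $J_2=J_1-C_3\ell$. On $\mathcal G$, inequality \eqref{eq:sandwich} gives
\[
\tau_m\ge2\kappa\ \text{ if }W(\bA)\in J_1,\qquad
\tau_m\le\kappa\ \text{ if }W(\bA)\in J_2.
\]
Draw $h+n\overline w$ uniformly from $[-h_0,h_0]$, where $h_0=C_2\sqrt n+(C_3+1)\ell$. Given $(\bA,\bU)\in\mathcal G$, the variable $W(\bA)$ is uniform on an interval of length $2h_0$ that contains $J_1$ and $J_2$. On both of these, $\bY=\mathbf 0$ with probability at least $1/2$. The value that $\widehat\tau$ reports at $(\bA,\mathbf 0,\bU)$ is at least $\kappa/2$ away from $\tau_m$ throughout one of the two intervals. The Bayes risk is therefore at least
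\[
\frac{\kappa_1}2\cdot\frac{\kappa_1\ell}{2h_0}\cdot\frac12\cdot\frac{\kappa^2}4\ge c\min\{1,\ell/\sqrt n\}.
\]
Together with Step 1, this proves part (i).

\subsubsection*{Step 3: Part (ii)}
The two parameters are $\E\tau_0$ and $\E\tau_n$ for the targeted pilot. If $\nu$ is a unit mass at $\mathbf 0$, both vanish and $\bY=\mathbf 0$ always. Compare this with the model of Step 2 at $h=-n\overline w$. There $W(\bA)$ is a centered sum of independent copies of a nondegenerate variable with finite variance. Each of its signs has positive probability for every $n$, and this probability tends to $1/2$, so it is bounded below.

Since $\Theta\ge0$, inequalities \eqref{eq:sandwich} and \eqref{eq:ebar} show that both parameters exceed a constant $\kappa_3>0$ in the second model. On the event $\{W(\bA)\le0,\ \bY=\mathbf 0\}$, the law of the data in the second model is at least half of that in the first. The two risks therefore sum to at least $\kappa_3^2\,\PP(W(\bA)\le0)/4$. \qed

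\subsection{Technical Lemmas and Their Proofs}

\begin{lemma}\label{lem:shift}
Let $\bU$ satisfy Assumption~\ref{ass:out}(ii), let $\chi\ge0$ be measurable, and let $v\in\mathbb R^n$ and $s>0$ satisfy $s\|v\|_2\le\sigma$. Then
\[
\E\chi(\bU)\le\frac1s\int_{-s}^s\E\chi(\bU+tv)\,dt.
\]
\end{lemma}

\begin{proof}
For $|t|\le s$, the Hessian bound gives $p(u+tv)p(u-tv)\ge e^{-1}p(u)^2$. Hence $p(u+tv)+p(u-tv)\ge2e^{-1/2}p(u)\ge p(u)$. Multiply by $\chi(u)$ and integrate over $u\in\mathbb R^n$ and $t\in[0,s]$.
\end{proof}

Derivatives of convex functions are commonly compared through the uniform distance between the functions; see, for example, \citet{dm}. The neutral pilot needs an $L^1$ bound, which holds for the conjugates.

\begin{lemma}\label{lem:convex}
Let $f$ and $g$ be convex and $C^1$ on $[-s,s]$, with derivatives in $[0,M]$. Put $f^*(x)=\max_{|t|\le s}\{xt-f(t)\}$, and define $g^*$ likewise. Then
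\[
\int_{-s}^s(f'-g')^2\,dt\le4\int_0^M|f^*-g^*|\,dx.
\]
\end{lemma}

\begin{proof}
Adding $\delta(t+s)^2$ to both functions leaves the left side unchanged and replaces $M$ by $M+4\delta s$. The right side is continuous as $\delta\downarrow0$, so we may assume strict convexity. Then $f^*$ is $C^1$, and its derivative is the unique maximizer:
\[
(f^*)'(x)=-s+\int_{-s}^s1\{f'(t)<x\}\,dt.
\]
Let $G=f^*-g^*$, and let $I_t\subset(0,M)$ be the open interval with endpoints $f'(t)$ and $g'(t)$. The sets $\{t:f'(t)<x\}$ and $\{t:g'(t)<x\}$ are nested, so
\[
|G'(x)|=\int_{-s}^s1\{x\in I_t\}\,dt.
\]
By continuity of $f'$ and $g'$, this integral is positive whenever $x$ lies in some $I_t$. Each $I_t$ is therefore disjoint from the closed set $\mathcal Z=\{G'=0\}\cup\{0,M\}$.

The function $\varphi(x)=\operatorname{sgn}\{G'(x)\}\operatorname{dist}(x,\mathcal Z)$ is $1$-Lipschitz and vanishes at $0$ and $M$. Integration by parts and Fubini's theorem give
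\[
\int_0^M|G|\,dx\ge\int_0^MG'\varphi\,dx
=\int_{-s}^s\int_{I_t}\operatorname{dist}(x,\mathcal Z)\,dx\,dt
\ge\int_{-s}^s\frac{|I_t|^2}4\,dt.\qedhere
\]
\end{proof}

The last lemma collects standard facts \citep{ruelle,py}. It uses the Mecke formula \citep[Theorem~4.1]{lp}, which states that, for a Poisson process $\Pi$ with $\sigma$-finite intensity $\Lambda$ and a nonnegative or integrable function $\chi$,
\begin{equation}\label{eq:mecke}
\E\sum_{x\in\Pi}\chi(x,\Pi)=\int\E\chi(x,\Pi+\delta_x)\,\Lambda(dx).
\end{equation}

\begin{lemma}\label{lem:stable}
Let $0<\alpha\le1/2$, and let $(\xi_k,x_k)$ be a Poisson process of intensity $\Lambda_\alpha\otimes Q$, where $Q$ is a finite measure on a finite set.
\begin{enumerate}
\item[(i)] For a positive function $\psi$, the points $(\xi_k\psi(x_k),x_k)$ form a Poisson process of intensity $\Lambda_\alpha\otimes(\psi^\alpha Q)$.
\item[(ii)] Suppose $Q$ has mass one, and let $Z=\sum_k\xi_k$ and $V=1-Z^{-2}\sum_k\xi_k^2$. Then $0<Z<\infty$ almost surely, $\E V=\alpha$, $\E Z^{\alpha/2}\le3$, and $\E[Z^{\alpha/2}V]\le2\alpha$.
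\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the mapping theorem and $\Lambda_\alpha((t,\infty))=t^{-\alpha}$.

For part (ii), the Laplace transform of $Z$ is $\exp\{-\Gamma(1-\alpha)t^\alpha\}$. This gives $0<Z<\infty$ and, for $\gamma<\alpha$, the stable moment formula
\[
\E Z^\gamma=\Gamma(1-\alpha)^{\gamma/\alpha}\,\Gamma(1-\gamma/\alpha)/\Gamma(1-\gamma).
\]
At $\gamma=\alpha/2$ this is at most $\Gamma(1/2)^{3/2}<3$. For $j\in\{1,2\}$ and $0\le\gamma<\alpha$, formula \eqref{eq:mecke} gives
\[
\E\Big[Z^{\gamma-j}\sum_k\xi_k^j\Big]
=\E\int_0^\infty\xi^j(Z+\xi)^{\gamma-j}\Lambda_\alpha(d\xi)
=\alpha\,\frac{\Gamma(j-\alpha)\Gamma(\alpha-\gamma)}{\Gamma(j-\gamma)}\,\E Z^{\gamma-\alpha}.
\]
The value at $j=1$ is $\E Z^\gamma$, and the value at $j=2$ is $(1-\alpha)/(1-\gamma)$ times this. Hence
\[
\E[Z^\gamma V]=\frac{\alpha-\gamma}{1-\gamma}\,\E Z^\gamma.
\]
Taking $\gamma=0$ and $\gamma=\alpha/2$ completes the proof.
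\end{proof}

\end{document}
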